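# Undercut or Be Undercut: Noisy UCB Learners Stop Colluding in the Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers who price with bandit algorithms, and who ignore one another, can end up charging collusive prices. For the UCB algorithm this is a theorem when payoffs are noiseless, and simulations suggest that it survives small noise. We determine the long-run outcome under noise in the standard two-price model, the repeated Prisoner's Dilemma. For Gaussian noise of any size, and any correlation short of perfect, two independent UCB learners almost surely charge the high price together only finitely often. Each has logarithmic regret almost surely, and we find the exact constant. The proof shows that a price war creates a temporary serial dictatorship, which lets us lock the players onto the low price one at a time. We also prove that convergence is slow: in symmetric games, collusion is still in force at time $t$ with probability at least $1/\mathrm{polylog}(t)$.

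## 1 INTRODUCTION

Many online sellers delegate pricing to a learning algorithm that sees only the seller's own profit. Hansen, Misra and Pai (2021) found that two such sellers, each running an upper confidence bound (UCB) rule, can settle on collusive prices without communicating. They proved this for two prices and noiseless profits. With noise, their simulations show collusion at high signal-to-noise ratios and competition at low ones. Douglas, Provost and Sundararajan (2026) extended the noiseless theorem to symmetric deterministic bandit algorithms.

To our knowledge it has remained open whether UCB collusion can last forever once profits are noisy. We settle this question for the two-price model with Gaussian noise. There is no signal-to-noise threshold, and the long-run outcome is always competition.

**Model Overview.** Two players repeatedly choose a high price $H$ or a low price $L$. The low price is strictly dominant, but both players prefer $HH$ to $LL$. Each observes her own payoff plus noise and runs UCB as if she were alone.

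**Objective.** We ask how often the collusive profile $HH$ is played, and how much regret the players incur against the dominant action.

**Applications.** The model is a standard test case in the debate on regulating pricing algorithms. It also describes any two firms that run simultaneous experiments on interacting products.

**Why is the noisy case hard?** Players who have mostly seen $HH$ and $LL$ both believe that $H$ is the better action. Noise disturbs such synchrony, but it can also restore it. Suppose that after $m$ rounds of $LL$ both players happen to try $H$ in the same round. With constant probability they then stay at $HH$ for $e^{\Omega(m)}$ rounds. A proof of convergence must show that collusion breaks down, and also that these accidents eventually stop.

**1. Main Results.**

**(i) Almost Sure Competition.** For every Prisoner's Dilemma, all exploration constants and every nondegenerate Gaussian noise, $HH$ is played only finitely often (Theorem 1). The players need not be symmetric, and their noise may be strongly correlated.

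**(ii) No Polynomial Rate.** In symmetric games the expected regret is at least $t/\mathrm{polylog}(t)$ (Theorem 3). Collusion is therefore transient, but its duration has an extremely heavy tail.

**2. Technical Contributions.**

**(i) Inductive Locking without a Given Ranking.** Our argument resembles the analysis of competing bandits by Sankararaman, Basu and Sankararaman (2021). There, agents are ranked and each is blind to those below her. Deletions of dominated arms can be reversed, and the agents lock onto the right arms in rank order. The Prisoner's Dilemma has no ranking, but we show that UCB creates one. The first player to undercut becomes temporarily blind to her rival, which forces the rival to delete $H$. The roles then reverse.

**(ii) A Sharp Enough Coincidence Bound.** After such a war, both players still try $H$ occasionally. A simultaneous trial requires two precise values of past noise, and it requires a planar random walk to stay in a wedge. The two costs together are summable for every correlation below one.

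## 2 PROBLEM SETTING

**Game and noise.** Player $i\in\{1,2\}$ has payoffs $T_i>R_i>P_i>S_i$. Her mean payoff is:

- $R_i$ at $HH$ and $P_i$ at $LL$;
- $T_i$ if she alone plays $L$;
- $S_i$ if she alone plays $H$.

Profiles list player 1's action first. In round $t=0,1,\dots$, player $i$ receives her mean payoff plus $\xi^i_t$. The vectors $\xi_t=(\xi_t^1,\xi_t^2)$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite.

**Counts and regret.** Let $n_{ab}(t)$ be the number of rounds before $t$ with profile $ab$. Let $N_a^i(t)$ be the number of those rounds $s<t$ in which player $i$ played $a$, and $\hat\mu^i_a(t)$ her average reward in them. Her regret against always playing $L$ is
$$\mathrm{Reg}_i(t)=(T_i-R_i)\,n_{HH}(t)+(P_i-S_i)\big(N^i_H(t)-n_{HH}(t)\big).$$

## 3 UCB DYNAMICS

**The algorithm.** Each player plays $H$ in round 0 and $L$ in round 1. Afterwards she plays the action with the larger index
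$$U_a^i(t)=\hat\mu_a^i(t)+\sqrt{\alpha_i\ln t/N_a^i(t)},$$
where $\alpha_i>0$ is arbitrary. Ties have probability zero. The choice $\alpha_i=2$ gives UCB1 (Auer et al., 2002).

**Floor and lead.** The action that a player does not choose is *idle*. Its index is her *floor*, $F^i=\min(U_H^i,U_L^i)$. The *lead* of action $a$ over the other action $b$ is
$$Z_a^i=N_a^i\,(U_a^i-U_b^i).$$
She plays $a$ when this lead is positive. Each play changes the lead by roughly the reward minus the floor.

**Non-monotone deletion.** The floor can rise only through the slow growth of $\ln t$. An idle action with $N$ samples whose index trails by a constant is therefore effectively deleted. It can return, but only when $\ln t$ is of order $N$ or the other index falls.

## 4 REGRET UPPER BOUND

**Theorem 1.** *For all payoffs $T_i>R_i>P_i>S_i$, all $\alpha_i>0$ and every positive definite $\Sigma$, almost surely $HH$ is played only finitely often. Moreover, almost surely, for $i=1,2$,*
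$$\hat\mu_H^i(t)\to S_i,\qquad \hat\mu_L^i(t)\to P_i,\qquad \frac{N_H^i(t)}{\ln t}\to\frac{\alpha_i}{(P_i-S_i)^2}.$$

The definition of regret and bounded convergence give the following consequence.

**Corollary 2.** *Almost surely $\mathrm{Reg}_i(t)/\ln t\to\alpha_i/(P_i-S_i)$. Also $\mathbb E\,\mathrm{Reg}_i(t)=o(t)$.*

Asymptotically, each player behaves as she would against a rival fixed at $L$.

**Proof sketch of Theorem 1.** Suppose $HH$ has been played in almost all of the first $t$ rounds, and player 1 undercuts. Player 2's estimate of $H$ rests on many samples and falls slowly. Player 1 therefore collects $T_1$ for order $t$ rounds and builds a large lead. While she spends this lead, player 2 faces a stationary bandit, and her floor falls to within about $t^{-1/2}$ of $P_2$.

When player 1 finally retries $H$, player 2 collects $T_2$ and builds her own lead. Her floor is so low that this lead lasts almost $t^{3/2}$ rounds. By then, trials of $H$ are too rare to coincide.

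In every other regime both floors converge. If both limits are below the collusive payoffs, an $HH$ round can start a long collusive stretch, which leads to the war above. A limit equal to the collusive payoff is impossible, because the rival would exploit it. Appendix A gives the full proof.

## 5 REGRET LOWER BOUND

Call the model *symmetric* if the players have equal payoffs, exploration constants and noise variances.

**Theorem 3.** *In a symmetric model with $\Sigma$ positive definite and nonnegative correlation, there is a constant $C$ such that, for all large $t$,*
$$\mathbb P\big(\text{every round in }[C\ln^2t,\;t]\text{ is }HH\big)\ge(\ln t)^{-C}.$$
*In particular, $\mathbb E\,\mathrm{Reg}_i(t)=\Omega\big(t/(\ln t)^{C}\big)$.*

The proof is in Appendix B.

### 5.1 The Gap between the Two Bounds

The almost sure regret is logarithmic, while the expected regret is nearly linear. The difference comes from rare and very long collusive stretches. We do not determine the exact order of the expected regret between $t/\mathrm{polylog}(t)$ and $o(t)$. Theorem 1 gives no convergence time, so it does not conflict with collusion seen in finite simulations.

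## 6 MODEL EXTENSIONS

Positive definiteness cannot be dropped. In a symmetric model with $\xi^1_t=\xi^2_t$, the players have identical histories. Each then faces a bandit with means $R$ and $P$, and almost surely all but $O(\ln t)$ of the first $t$ rounds are $HH$. This is the mechanism of Hansen et al. (2021). Theorem 1 shows that an arbitrarily small private noise component removes it.

Our proof does not cover more than two prices or players, non-Gaussian noise, or variance-tuned indices. With more prices, a war need not leave only one deleted action per player, and we make no claim about the outcome.

## 7 RELATED WORK

The closest works are Hansen et al. (2021) and Douglas et al. (2026). The latter define collusion in the limit as the event that both players eventually estimate $H$ above $L$ forever. They show that it always occurs for symmetric deterministic learners with noiseless payoffs, and that random tie-breaking may fail to prevent it. In our model this event has probability zero.

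Other work on algorithmic collusion concerns different learners. Calvano et al. (2020) and Banchio and Mantegazza (2023) study Q-learning. Chen, Gao and Xiong (2024) prove convergence to equilibrium for Thompson sampling under conditions on the payoffs. Bichler, Durmann and Oberlechner (2024) prove convergence results for mean-based learners and study UCB numerically.

Our price-war argument resembles the locking scheme of Sankararaman et al. (2021). We borrow two ideas from other work. Almost sure analysis of index policies through the law of the iterated logarithm appears in Cowan and Katehakis (2020). The nearly monotone floor resembles the prevailing charge in Weber (1992).

### 7.1 Comparison with Single-Agent Guarantees

Guarantees for a lone UCB learner do not apply here, since each player's rewards depend on her rival's choices. Even logarithmically many well-timed reward changes can mislead UCB (Jun et al., 2018), so it is not enough to count the rival's deviations. For a lone learner, linear regret typically has polynomially small probability (Audibert et al., 2009; Fan and Glynn, 2021). Theorem 3 shows that interaction raises this probability to inverse polylogarithmic.

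## 8 CONCLUSION

In the Prisoner's Dilemma with nondegenerate Gaussian noise, UCB learners almost surely stop colluding, although they can take a very long time to do so. The players defeat collusion by taking turns as dictator. Whether this happens in richer pricing games remains open.

## A Analysis of the Dynamics and Proof of Theorem 1

### A.1 Architecture of the Proof

Section A.4 proves three locking lemmas. Section A.5 shows that, from some time on, collusion never resumes after a long absence. Section A.6 shows that a price war creates such an absence. Section A.7 reduces all other behavior to these cases.

### A.2 Notation and Conventions

Dividing player $i$'s rewards by $\sqrt{\alpha_i}$, we may assume $\alpha_i=1$. We write $\ell=\ln t$, and omit the player and time when they are clear. Let $\bar u_a^i(t)$ be the average of player $i$'s *mean* payoffs over her plays of $a$ before $t$. Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$, which determines the profile of round $t$.

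Positive constants $c,C$ depend on the payoffs and on $\Sigma$, and may change between occurrences. All statements concern sufficiently large $t$. All lemmas also hold with the players exchanged.

### A.3 Technical Preliminaries

**The good event.** Let $\mathcal G$ be the event that the following hold for all $t\ge t_0$, each player and each action $a$:

- Her total noise in the plays of $a$ before $t$ has absolute value at most $\frac14\sqrt{N_a(t)\ell}$.
- Her total noise in any $k$ consecutive plays of $a$ before $t$ has absolute value at most $\ell\sqrt k$.

The noise in successive plays of an action is i.i.d. Gaussian. The law of the iterated logarithm gives the first property eventually, and a union bound with Borel–Cantelli gives the second. So almost surely $\mathcal G$ holds for some $t_0$. We fix $t_0$ and work on $\mathcal G$, where
$$\bar u_a+\tfrac34\sqrt{\ell/N_a}\;\le\; U_a\;\le\;\bar u_a+\tfrac54\sqrt{\ell/N_a}.\tag{1}$$

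Both actions are played infinitely often, since an action that stays idle has an unbounded index. Also $U_L\ge P$. Whenever $H$ is played, (1) gives $P-S\le(R-S)n_{HH}/N_H+\frac54\sqrt{\ell/N_H}$. Hence
$$N_H^i(t)\le C\,(n_{HH}(t)+\ell).\tag{2}$$

**Three deterministic facts.** Suppose $a$ is played in round $t$ with reward $Y$, and $b$ is idle. Since $\sqrt{\ln(t+1)}-\sqrt\ell\le 1/(2t\sqrt\ell)$,
$$F(t+1)\le U_b(t+1)\le F(t)+\frac1{t\sqrt{N_b(t)}}.\tag{3}$$
Next, $N_aU_a$ equals the total reward from $a$ plus $\sqrt{\ell N_a}$. Expanding the lead gives
$$Z_a(t+1)-Z_a(t)=Y-F(t)+e_t,\qquad -\ell^{-1/2}\le e_t\le\sqrt{\ell/N_a(t)},\tag{4}$$
where $e_t$ is $\mathcal F_t$-measurable.

Finally, suppose $a$ is played $k$ times in $[v,v')$, with rewards $Y_1,\dots,Y_k$. For every real $y$,
$$N_a(v')\big(U_a(v')-y\big)=N_a(v)\big(U_a(v)-y\big)+\sum_{j=1}^k(Y_j-y)+\beta,\tag{5}$$
where $\beta=\sqrt{N_a(v')\ln v'}-\sqrt{N_a(v)\ln v}$ satisfies
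$$0\le\beta\le\frac k2\sqrt{\frac{\ln v}{N_a(v)}}+\sqrt{N_a(v')}\,\frac{v'-v}{v}.$$

**Quiet noise.** A sequence of noise vectors is *$\eta$-quiet* if, for every $k\ge1$, both coordinates of the sum of its first $k$ terms have absolute value below $\eta k$. This has positive probability for each $\eta>0$, by the strong law and the full support of the Gaussian. From any round on, we may generate the noise from four independent i.i.d. sequences, one per profile.

**Constant probability.** An event occurs *with constant probability* after round $t$ if the conditional probability, given $\mathcal F_t$, that it occurs or $\mathcal G$ fails is bounded below. The bound must not depend on $t$ or on the history. Such statements can be chained along stopping times.

We use the following **repetition principle**. Suppose rounds of one type occur infinitely often, and each is followed with constant probability by a round of a second type. Then, almost surely on $\mathcal G$, the second type occurs infinitely often. To see this, apply Lévy's zero–one law, for each $s$, to the event that $\mathcal G$ fails or a round of the second type occurs after $s$.

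### A.4 Locking Lemmas

**Lemma 4 (Joint lock).** *Fix $\gamma>0$. Suppose round $t$ is $HH$, and each index $U_L^i$, if left idle, stays at most $R_i-\gamma$ through round $t'$. Then all rounds in $[t,t']$ are $HH$ with conditional probability at least $c_\gamma>0$.*

*Proof.* By (4), each $HH$ round raises player $i$'s lead by at least $\gamma/2$ plus her noise. If the noise is $\gamma/4$-quiet, both leads stay positive. ∎

**Lemma 5 (Dictatorship).** *For each $\kappa>0$ there are $\varepsilon,\delta>0$ with the following property. Suppose round $t$ is $LH$ and*
$$n_{HH}\ge\kappa t,\qquad U_H^2\ge\tfrac12(R_2+P_2),\qquad (U_H^1-P_1)\,N_L^2\le\varepsilon t.$$
*Then, with constant probability, player 1 stays at $L$ until $LH$ has been played $\lceil\delta t\rceil$ more times. This happens by round $2t$, and meanwhile player 2 plays $L$ at most $C_\kappa(N_L^2(t)+\sqrt t)$ times.*

*Proof.* Fix a small $\eta$ and a large $K$. Suppose the first vector of the $LH$ noise sequence has $\xi^1\ge K$ and $|\xi^2|<\eta$. Suppose also that the rest of that sequence and the $LL$ sequence are $\eta$-quiet. This has positive probability, independent of the past.

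Consider $s\in(t,2t]$ such that player 1 played $L$ throughout $[t,s)$. Let $h$ and $k$ count player 2's plays of $H$ and $L$ in that interval, and suppose $h\le\delta t+1$. The constants $C_j$ below may depend on $\kappa$, but not on $\eta,K,\delta,\varepsilon$.

*Player 2 switches slowly.* Put $x=U_H^2(t)$ and $\Delta=x-P_2$. By (1), $\frac12(R_2-P_2)\le\Delta\le R_2-P_2+1$. Identity (5) at level $x$ gives
$$U_H^2(s)\ge y:=x-C_1h/t.$$
Take $\delta$ and $\eta$ small enough that $x-y$ and $\eta$ are at most $\Delta/12$. Since $U_L^2(t)\le x$, (1) gives $\frac12\sqrt{\ell/N_L^2(t)}\le\frac23\Delta$.

If player 2 plays $L$ in round $s$, then $U_L^2(s)\ge y$, and (5) yields
$$0\le C_1h\,\frac{N_L^2(t)}t-\frac56\Delta k+\frac23\Delta k+\frac{2(h+k)}{\sqrt t}.$$
For general $s$, apply this at her last play of $L$ before $s$, if there is one. We obtain
$$k\le1+C_2\Big(\frac{N_L^2(t)}t+\frac1{\sqrt t}\Big)h,\qquad h+k\le1+C_3h.\tag{6}$$

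*Player 1 stays.* Her floor remains at most $U_H^1(t)+o(1)\le R_1+o(1)$. By (4), (6) and the third hypothesis,
$$
\begin{aligned}
Z_L^1(s)&\ge K+(T_1-R_1)h-(U_H^1(t)-P_1)^+k-(\eta+o(1))(h+k)\\
&\ge K-C_4+\big(T_1-R_1-C_2\varepsilon-C_3\eta-o(1)\big)h.
\end{aligned}
$$
This is positive for small $\varepsilon,\eta$ and $K>C_4$. So she plays $L$ in round $s$, and the induction on $s$ continues. If $C_3\delta<1/2$, then (6) gives the stated bounds on the duration and on $k$. ∎

**Lemma 6 (Handover).** *There is $\varepsilon>0$ with the following property. Consider the conditions*
$$\tfrac12(R_1+P_1)\le U_H^1\le R_1+\varepsilon,\qquad N_L^1\ge\ell/\varepsilon^2,\qquad U_L^2\le P_2+\varepsilon.\tag{7}$$
*After an $LL$ round, with constant probability, either (7) fails before player 1 next plays $H$, or the round in which she does so is $HL$.*

*Proof.* Let $Z=Z_L^1$ and $\gamma=\frac14\min(R_1-P_1,\,T_1-R_1)$, and take $\varepsilon\le\gamma/2$. While (7) holds, (4) gives three bounds:

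- An $LL$ round changes $Z$ by an amount in $[\xi^1-C,\ \xi^1-\gamma]$.
- An $LH$ round changes $Z$ by at least $\xi^1+\gamma$.
- An $LL$ round changes $Z_L^2$ by at least $\xi^2-2\varepsilon$.

Fix a large integer $K$. Let $\tau$ be the first round, from the present one on, in which player 1 plays $H$, or (7) fails, or the profile is $LL$ with $Z\le K$. In the last case, the next round is $HL$ with probability at least $c_K>0$, by full support. It suffices to show that round $\tau$ is $HH$ with probability at most $1/2$.

For $j\ge K$, call an $LL$ round before $\tau$ a *$j$-visit* if $Z\in(j,j+1]$. If round $\tau$ is $HH$, then the last $LL$ round before it is a $j$-visit for some $j$, and only $LH$ rounds lie between them. From a given $j$-visit, this requires a Gaussian walk with drift $\gamma$ to fall by $j-C$. The exponential martingale inequality bounds that probability by $Ce^{-\lambda j}$, where $\lambda=2\gamma/\Sigma_{11}$.

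We next bound the number of $j$-visits. Put $k_j=\lceil2(j+2)/\gamma\rceil$. After a $j$-visit, suppose the vectors $\xi-(0,3\varepsilon)$ satisfy the $\varepsilon$-quiet condition for the next $k_j$ rounds. A Gaussian change of measure shows that this has probability at least $c_\varepsilon e^{-C\varepsilon^2k_j}$, where $C$ does not depend on $\varepsilon$.

On this event, player 2 stays at $L$ until $\tau$, and $Z$ falls by at least $\gamma k/2$ in $k$ rounds. So $\tau$ occurs within $k_j$ rounds. The expected number of $j$-visits is therefore at most $k_jc_\varepsilon^{-1}e^{C\varepsilon^2k_j}$, and
$$\mathbb P(\text{round }\tau\text{ is }HH)\le\sum_{j\ge K}Ck_jc_\varepsilon^{-1}e^{C\varepsilon^2k_j-\lambda j}.$$
Choose $\varepsilon$ so that the series converges, and then $K$ so that its sum is at most $1/2$. ∎

### A.5 Collusion Does Not Resume

We use a theorem of Spitzer (1958). For planar Brownian motion started inside a wedge of angle $\vartheta$, the exit time has a finite moment of every order $q<\pi/(2\vartheta)$.

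**Lemma 7.** *There is $p\in(\frac12,1)$, depending only on $\Sigma$, such that for fixed $A>0$, all integers $1\le M\le t$ and all $B\ge\ell$,*
$$\mathbb P\Big(\sum_{j=1}^k\xi_j^i\le B+\frac{Ak}{\sqrt M}\ \text{ for all }k\le M,\ i=1,2\Big)\le C_AB^2M^{-p}.$$

*Proof.* Embed the sums in a Brownian motion $W$ with covariance $\Sigma$. Outside an event of probability $1/t$, each coordinate moves by at most $\ell$ in each of the first $M$ unit intervals. It thus suffices to bound the probability that $W_s^i-As/\sqrt M\le3B$ for all $s\le M$ and both $i$.

Since $\Sigma$ is nonsingular, whitening turns the quadrant into a wedge of angle less than $\pi$. When $A=0$, Spitzer's theorem, scaling and Markov's inequality give the bound $C(B^2/M)^q$ for some $q\in(\frac12,1)$. The Cameron–Martin density of the drift has every moment bounded uniformly in $M$. Hölder's inequality therefore gives the claim for any fixed $p\in(\frac12,q)$. ∎

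Because $p>\frac12$, we can fix $\theta\in(\frac23,0.7]$ with
$$(2-2\theta)(1+p)>1.\tag{8}$$
Call round $t$ a *reunion* if it is $HH$, none of the preceding $t^{0.8}$ rounds is $HH$, and $n_{HH}(t)\le t^\theta$.

**Lemma 8.** *Almost surely on $\mathcal G$, there are finitely many reunions.*

*Proof.* Suppose $\mathcal G$ holds and $t$ is a reunion. Call the preceding $t^{0.8}$ rounds the *gap*. By (1) and (2), throughout the gap and at $t$ both players satisfy
$$N_H\le Ct^\theta,\qquad N_L\ge t/2,\qquad P\le U_L\le P+Ct^{\theta-1}.\tag{9}$$
Put $m=\lfloor t^{2-2\theta}/\ell^2\rfloor$.

*Step 1: There are few recent plays of $H$.* Suppose a player plays $L$ in a round $v$ of the gap, and let $x=U_L(v)$. Take $v\le v'\le\min(v+2m,t)$. By (5), (9) and the definition of $\mathcal G$,
$$N_L(v')(U_L(v')-x)\ge-Cmt^{\theta-1}-\ell\sqrt{2m}\ge-Ct^{1-\theta}.$$
Thus $U_L(v')\ge y:=x-Ct^{-\theta}$.

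Suppose she plays $H$ at $v'$, after $k$ plays of $H$ in $[v,v')$. Each of those plays has mean payoff $S$. Since $U_H(v)\le x$, (1) and (5) give
$$0\le N_H(v)(x-y)+k(S-y)+\ell\sqrt k+\tfrac23(x-S)k+Ct^{\theta/2}m/t.$$
The first and last terms are $O(1)$, the last because $\theta>2/3$. Hence $\frac14(P-S)k\le C+\ell\sqrt k$, and $k\le C\ell^2$.

By (9), her last $L$ round at or before $t-m$ lies in the gap. The bound on $k$ places that round after $t-2m$. Applying the bound from that round shows that she plays $H$ at most $w=O(\ell^2)$ times in $[t-m,t]$.

*Step 2: The recent noise stays in a wedge.* Let $v_i$ be the start of player $i$'s run of $H$ that contains $t$, and put $v=\min(v_1,v_2)\ge t-w$. Let $n$ be the power of two with $n\le n_{HH}(t)<2n$. Set $M=\min(n,\lfloor m/2\rfloor)$.

In the gap, both counts of each player are at least $n$. Player $i$'s action $H$ is idle in round $v_i-1$. So (3) gives, for $v'\in[t-m,v_i)$,
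$$U_L^i(v_i)\le U_H^i(v_i)\le F^i(v')+C\frac{v_i-v'}{t\sqrt n}\le U_L^i(v')+C\frac{v_i-v'}{t\sqrt n}.$$
Apply (5) at level $U_L^i(v')$ and use (9). Her total noise in the $L$ rounds of $[v',v_i)$ is at most
$$C(t^{\theta-1}+n^{-1/2})(v_i-v')\le C(v_i-v')/\sqrt M.$$
Adding her $H$ rounds and removing the rounds in $[v,v_i)$ changes this total by at most $2w\ell$. Therefore the event
$$\mathcal V=\Big\{\sum_{j=1}^k\xi_{v-j}^i\le C\ell^3+\frac{Ck}{\sqrt M}\ \text{ for all }k\le M,\ i=1,2\Big\}$$
holds. For fixed $v$ and $n$, Lemma 7 gives $\mathbb P(\mathcal V)\le C\ell^6M^{-p}$. Lowering any noise coordinate preserves $\mathcal V$.

*Step 3: Two noise values must lie in short intervals.* Let $s_i$ be player $i$'s last $H$ round before $v_i$. The gap contains no $HH$ round, so $s_i<v$. Fix values of $n,v_1,v_2,s_1,s_2$. Let $\mathcal E$ be the event that $\mathcal G$ holds and $t$ is a reunion with these values. Condition on all noise coordinates except $x_i=\xi^i_{s_i}$ for $i=1,2$, and suppose some $(x_1,x_2)$ gives $\mathcal E$.

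Consider a modified run in which player $i$ follows UCB through round $s_i$. Afterwards she is made to play $L$ before round $v_i$, and $H$ from $v_i$ on. The actions in this run do not depend on $(x_1,x_2)$. On $\mathcal E$, they agree with the true actions through round $t$. Hence there are numbers $\chi_i$, not depending on $(x_1,x_2)$, such that on $\mathcal E$
$$U_H^i(v_i)-U_L^i(v_i)=\frac{x_i-\chi_i}{N_H^i(v_i)}.$$
Player $i$ switches to $H$ at $v_i$, so (4) places the left side in $[0,C\ell/t]$. By (2), $\mathcal E$ forces
$$x_i\in[\chi_i,\chi_i+d],\qquad d=C\ell(n+\ell)/t\le1/\ell.$$

Now replace a point of $\mathcal E$ by any $(x_1',x_2')$ with $x_i'\le\chi_i$. This only lowers player $i$'s index of $H$ after round $s_i$, and she was already playing $L$ between $s_i$ and $v$. By induction, all actions before $v$ are unchanged. The new point therefore lies in $\mathcal V\cap\mathcal L_{s_1s_2}$, where $\mathcal L_{s_1s_2}$ is the event that the players' last $H$ rounds before $v$ are $s_1,s_2$.

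The conditional law of $(x_1,x_2)$ is a nondegenerate Gaussian, whose covariance depends only on whether $s_1=s_2$. Its mean and the numbers $\chi_i$ are $O(\ell)$, because $\mathcal G$ holds at a point of $\mathcal E$. Its density thus varies by a bounded factor within distance $2/\ell$ of $(\chi_1,\chi_2)$. Compare the square of side $d$ above this corner with the square of side $1/\ell$ below it, and remove the conditioning:
$$\mathbb P(\mathcal E)\le C(d\ell)^2\,\mathbb P(\mathcal V\cap\mathcal L_{s_1s_2}).$$

*Step 4: Summation.* The events $\mathcal L_{s_1s_2}$ are disjoint. There are polylogarithmically many choices of $n,v_1,v_2$. Therefore
$$\mathbb P(\mathcal G,\ t\text{ is a reunion})\le\ell^C\max_{n\le t^\theta}\frac{n^2}{t^2}\min(n,m)^{-p}\le\ell^{C'}t^{-(2-2\theta)(1+p)}.$$
This is summable by (8), and Borel–Cantelli applies. ∎

### A.6 The Price War

Call round $t$ a *truce* if it is $HH$ and $N_L^1(t)+N_L^2(t)\le\sqrt t$.

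**Lemma 9.** *After a truce, with constant probability, there is a later round $t$ such that no round in $[t,t^{1/\theta}]$ is $HH$.*

*Proof.* We chain four steps, each of constant probability.

*Step 1: Exactly one player undercuts.* Let $\zeta^1,\zeta^2$ be the noises of a round, normalized to unit variance, and let $\rho$ be their correlation. While $HH$ continues, $F^i\le U_H^i\le R_i+1$. By (4), player $i$ switches exactly when $\zeta^i<z_i$, for a predictable threshold $z_i\le C$.

Say $z=z_1\ge z_2$. At least one player switches with probability at most $2\mathbb P(\zeta^1<z)$. Exactly one switches with probability at least
$$\mathbb P(z-1\le\zeta^1<z,\ \zeta^2\ge z)\ge c\,\mathbb P(\zeta^1<z).$$
Indeed, the interval $[z-1,z)$ carries a constant fraction of the mass below $z$. On it, $\zeta^2$ has conditional mean $\rho\zeta^1\ge z-C$ and variance $1-\rho^2>0$.

So, with constant probability, the first round that is not $HH$ has exactly one $L$. Call this round $t$, and suppose it is $LH$. At this round $N_L^1+N_L^2\le\sqrt t$ and $U_H^i=R_i+o(1)$.

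*Step 2: Player 1 becomes the dictator.* Lemma 5 applies with $\kappa=1/2$. With constant probability, player 1 stays at $L$ until $n_{LH}\ge\delta t$, and at that point $n_{LL}=O(\sqrt t)$.

*Step 3: The roles reverse.* Let $t_2$ be player 1's next $H$ round. Consider rounds up to $t_2$ that are $O(t)$. The counts $n_{HH}\le t$ and $n_{HL}\le\sqrt t$ are unchanged, and (2) gives $\delta t\le n_{LH}\le Ct$. By (1),
$$U_H^1=R_1+o(1),\qquad U_L^1=\frac{T_1n_{LH}+P_1n_{LL}}{n_{LH}+n_{LL}}+o(1).$$
So she stays at $L$ while $n_{LL}\le2ct$, and she switches by the time $n_{LL}$ reaches $C't$.

Thus $t_2=O(t)$, and before $t_2$ there is an $LL$ round with $n_{LL}\ge ct$. From the first such round through $t_2$, (1) gives
$$U_L^2\le P_2+C\sqrt{\ell/t}.$$
Conditions (7) hold throughout this period. By Lemma 6, round $t_2$ is $HL$ with constant probability. In that case $U_H^2(t_2)\le P_2+C\sqrt{\ell/t}$.

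*Step 4: Player 2 becomes the dictator.* Apply Lemma 5 at $t_2$ with the players exchanged. Its hypotheses hold because $n_{HH}\ge ct_2$, $U_H^1=R_1+o(1)$ and $(U_H^2-P_2)N_L^1\le C\sqrt{\ell t}$. With constant probability, player 2 stays at $L$ until $n_{HL}\ge ct$.

At any later round $s\le t^{1/\theta}$, provided she has stayed at $L$,
$$U_H^2(s)\le P_2+C\sqrt{\ell/t},\qquad U_L^2(s)\ge P_2+ct/s\ge P_2+ct^{1-1/\theta}.$$
Since $1/\theta<3/2$, the second index is larger. She therefore stays at $L$ through round $t^{1/\theta}$. Player 1 played $L$ throughout $[t,t_2)$, so no round in $[t,t^{1/\theta}]$ is $HH$. ∎

### A.7 Completing the Proof

Suppose $\mathcal G$ holds and $HH$ is played infinitely often. We derive a contradiction outside a null set.

**All four counts are polynomially large.** Suppose $n_{HH}(t)<t^{0.1}$. Then $[t/2,t)$ contains $t^{0.9}/5$ consecutive rounds without $HH$, and the first $HH$ round after them is a reunion. By Lemma 8, eventually $N_H^i(t)\ge n_{HH}(t)\ge t^{0.1}$.

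There are only finitely many truces. Otherwise, Lemma 9 and the repetition principle would give infinitely many intervals $[t,t^{1/\theta}]$ without $HH$. The first $HH$ round after each would be a reunion.

Now suppose $N_L^2(t)<t^{0.1}$. Then (2) gives $n_{HH}(t)\ge ct$. At the last $HH$ round $s<t$, we have $s\ge ct-1$ and
$$\bar u_L^1(s)\le U_L^1(s)\le U_H^1(s)\le R_1+o(1).$$
This forces $n_{LH}(s)\le Cn_{LL}(s)$. Hence $N_L^1(s)\le Ct^{0.1}$, and $s$ is a truce. So eventually $N_L^2(t)\ge t^{0.1}$, and likewise for player 1.

**The floors converge.** By (3), the upward increments of each floor are now summable. By (1), the floors are bounded below and $U_a^i-\bar u_a^i\to0$. Thus $F^i\to f_i$ for some $f_i\le R_i$.

**Case 1: $f_1<R_1$ and $f_2<R_2$.** For some rational $\gamma>0$, every late $HH$ round $t$ has $U_L^i\le R_i-2\gamma$ for both players. If left idle through round $t^3$, these indices rise by $o(1)$. By Lemma 4, with constant probability $HH$ continues through round $t^3$, which is then a truce. The repetition principle gives infinitely many truces, a contradiction.

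**Case 2: $f_2=R_2$.** The case $f_1=R_1$ is the same. Here $\bar u_H^2\to R_2$, so
$$n_{LH}(t)=o(t).\tag{10}$$
Also $\liminf\bar u_L^2\ge R_2$, so eventually $n_{LL}\le Cn_{HL}$. By (2), $n_{HL}\le Cn_{HH}$. It follows that eventually $n_{HH}(t)\ge\kappa t$ for a constant $\kappa>0$.

Suppose first that $LH$ is played finitely often. Then $U_L^1\to P_1$ and $U_H^2\to R_2$, and $LL$ is played infinitely often. Conditions (7), with the players exchanged, hold from some round on. Lemma 6 and the repetition principle give infinitely many $LH$ rounds, a contradiction.

So $LH$ is played infinitely often. Along these rounds $U_L^2=F^2\to R_2<T_2$, which gives $N_L^2\le Cn_{LL}\le CN_L^1$. By (1) and (10), along these rounds,
$$(U_H^1-P_1)N_L^2\le C(U_L^1-P_1)N_L^1\le C\big(n_{LH}+\sqrt{\ell t}\big)=o(t).$$
Thus Lemma 5 applies at every late $LH$ round. By the repetition principle, $n_{LH}(s)\ge\delta s/2$ for infinitely many $s$. This contradicts (10).

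**The limits.** We have shown that almost surely $HH$ is played finitely often. By (2), $N_H^i=O(\ell)$. Both actions are played infinitely often, so the strong law gives $\hat\mu_H^i\to S_i$ and $\hat\mu_L^i\to P_i$. Hence $U_L^i\to P_i$.

Comparing the indices at the last play of $H$ before $t$ gives
$$\sqrt{\ell/N_H(t)}\ge P-S-o(1).$$
Comparing them at a play of $L$ in $[t/2,t]$ gives
$$\sqrt{\ln(t/2)/N_H(t)}\le P-S+o(1).$$
So $N_H(t)/\ell\to(P-S)^{-2}$. Undoing the rescaling proves Theorem 1. ∎

## B Proof of the Regret Lower Bound

Rescale so that $\alpha=1$. Put $\eta=(R-P)/4$ and $m=\lceil\eta^{-2}\ln t\rceil$.

Define player $i$'s *solo run* as her UCB run, with her own noise, against a rival who plays $H$ in round 0 and $L$ afterwards. Let $E_r^i$ be the event that, in this run, she plays $L$ in rounds $1,\dots,r-1$, plays $H$ in round $r$, and has $\hat\mu_L(r)\le P+\eta$. This event depends only on her noise before round $r$.

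With probability at least $m^{-C}$, both of the following hold:

- Her first reward lies in $[P-1.2\sqrt{\ln m},\ P-1.1\sqrt{\ln m}]$.
- For every $k$, the sum of her next $k$ noise values has absolute value at most $\eta k$.

On this event, her index of $L$ stays in $[P-\eta,\ P+\eta+1]$ until she retries $H$. Her idle index of $H$ is at most $P-0.1\sqrt{\ln m}$ through round $m$, and at least $P+0.2\sqrt{\ln m}$ at round $m^2$. So $E_r^i$ holds for some $r\in(m,m^2]$. Consequently, some fixed $r$ in this range has $\mathbb P(E_r^i)\ge m^{-C-2}$.

Since the correlation is nonnegative, we can write the two noise sequences as a common sequence plus i.i.d. private sequences. Given the common sequence, $E_r^1$ and $E_r^2$ are independent and equally likely. By Jensen's inequality,
$$\mathbb P(E_r^1\cap E_r^2)\ge m^{-2C-4}.$$

On this intersection, the true run agrees with both solo runs up to the choices in round $r$, and round $r$ is $HH$. Each player has at least $m$ samples of $L$. Her idle index of $L$ is therefore at most
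$$P+\eta+\sqrt{\ln t/m}\le R-2\eta$$
through round $t$. By Lemma 4, all rounds in $[r,t]$ are $HH$ with conditional probability bounded below. Since $r\le m^2=O(\ln^2t)$, Theorem 3 follows. ∎
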